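# Minimax Signal Subspace Estimation in Impulsive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a signal subspace can be estimated when an unknown deterministic signal is observed in Gaussian noise on $m$ channels, and $k$ of the $n$ observations also carry arbitrary interference. For any fixed number of sources, and for $k$ up to a constant fraction of $n$, we give the minimax error up to constant factors at every signal strength. We assume only that the signal survives the deletion of a constant multiple of $k$ observations. No incoherence, conditioning or stochastic assumption is made on it. Earlier guarantees for this model charge $m$ degrees of freedom for each contaminated observation. We show that the true charge is of order at most one, and can be as small as $1/\log k$. The result yields a necessary and sufficient condition for consistent estimation. We also give polynomial-time algorithms that meet this condition up to logarithmic factors and are nearly minimax outside one window of the parameters.

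## I. Introduction

Direction finding and many other array processing tasks begin with an estimate of the signal subspace. In sonar and radar, that estimate must often be formed from data in which short bursts of interference corrupt some of the observations. This paper asks how much accuracy those bursts necessarily cost.

Bassett and Oh [1] model the signal and the interference as deterministic unknowns, with the interference sparse in time. They flag observations with a group SLOPE penalty and discard them. Their statistical guarantee bounds the false discovery rate for a fixed, nonrandom subspace, and does not bound the error of the estimated subspace. For their estimator no nontrivial worst-case bound is possible. If one observation tends to infinity in a direction orthogonal to the signal, their objective stays bounded only when the fitted subspace follows that observation.

The same model is known as low-rank plus column-sparse decomposition [2]. Its minimax theory [3]–[5] concerns joint estimation of the signal and interference matrices. The squared error then contains a term $km$, the number of free entries of the interference, and subspace bounds deduced from it inherit this term. The minimax subspace error is known when there is no interference [6]. Other robust methods assume a random signal with independent observations [7]–[9], or interference with finitely many random directions [10].

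Our approach never estimates the interference. It builds on work in which a fixed Gaussian mean is estimated from data containing shifted outliers. Kotekal and Gao [11] found the scalar minimax rate by Fourier methods, which Carpentier and Verzelen [12] had used to test sparsity. Diakonikolas, Iakovidis, Kane and Pittas [13] reduce the dimension of the multivariate problem by suppressing high-energy points and taking leading eigenvectors. We use both ideas. The additional difficulty here is that every clean observation has its own unknown and unbounded mean, which may also lie far below the noise. We handle it by estimating a normalization of the kind used by Maronna [14] and by Hardt and Moitra [15], and then deconvolving each observation at its own frequency. We also borrow randomized outlier removal [16], [17], Gaussian data fission [18] and moment matching [19].

Section II presents the polynomial-time algorithms. Section III gives the minimax error and its consequences, and Section IV concludes. All proofs are in the Supplementary Material.

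**Notation.** The $i$th column of $X$ is $X_i$, and $X_T$ is the submatrix with columns in $T$. We write $X^*$ for the conjugate transpose, $\sigma_d(X)$ for the $d$th singular value, and $\|\cdot\|$ for the Euclidean or operator norm. The projection onto a subspace $U$ is $P_U$, and $P_U^\perp=I-P_U$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on the number of sources $d$. In $\lesssim_\kappa$ and $\asymp_\kappa$ the constants may also depend on the parameter $\kappa$ defined below.

### A. Signal Model

As in [1], we observe
$$X=L+\Delta+Z\in\mathbb C^{m\times n},\qquad L=A_0S. \tag{1}$$
The signal $L$ is deterministic and has rank $d<m$. The interference $\Delta$ is deterministic and has at most $k$ nonzero columns. The entries of $Z$ are independent $CN(0,1)$, so the known noise level is scaled to one.

The signal subspace is $V=\mathrm{col}(L)$. The error of an estimate $U$ is
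$$\mathrm{err}(U)=\|P_U^\perp P_V\|.$$
When $\dim U=d$, this is the sine of the largest principal angle between $U$ and $V$.

### B. Signal Strength

Suppose that $a^*L$ is supported on $2k$ columns for some unit $a\in V$. Then $V$ is not identifiable. Replace the direction $a$ by one orthogonal to $V$ on $k$ of those columns. The result is within $k$ columns of two signals with different subspaces.

We therefore measure the strength that remains after deletions, and assume
$$\sigma_d(L_{T^c})\ge\lambda\quad\text{for every }T\text{ with }|T|\le\kappa k. \tag{2}$$
Here $\kappa$ is any fixed integer larger than a constant $\kappa_0(d)$. Condition (2) places no upper bound on any column or singular value of $L$. For one constant-modulus source, $\lambda^2$ is $n-\kappa k$ times the received energy per observation.

Let $\mathcal P$ be the set of pairs $(L,\Delta)$ satisfying these assumptions. Throughout, $1\le k\le n/(16d\kappa)$.

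### C. Summary of Main Results

**Contribution 1** (Computation). A polynomial-time discarding rule has squared error of order at most $(m+\sqrt{mn}+k\log(en/k))/\lambda^2$. When this quantity is small, a second pass achieves $(m+k)(\lambda^2+n)/\lambda^4$, which is the interference-free rate with $m$ replaced by $m+k$.

**Contribution 2** (Statistical Error). Our main result is that the minimax squared error over $\mathcal P$ has order $\min\{1,\Gamma/\lambda^2\}$, where
$$\Gamma=\Big(m+\frac{mn}{\lambda^2}\Big)+\sqrt m\,\Big(\sqrt k+\frac{k\sqrt n}{\lambda^2+k}\Big)+\frac k\ell, \tag{3}$$
$$\ell=\min\Big\{\log(ek),\ \frac{\lambda^2}{k}+\log\Big(e+\frac{k^2}{n}\Big)\Big\}.$$

## II. Computation

Our first algorithm discards observations one at a time, until the data have only $d$ directions that stand above the noise. Put
$$\Gamma_1=m+\sqrt{mn}+k\log(en/k),$$
and let $C_1=C_1(d)$ be a sufficiently large constant.

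**Algorithm 1** (Discard).

1. Set $\mathcal K=\{1,\dots,n\}$.
2. Let the diagonal matrix $D$ hold the $d+1$ largest eigenvalues of $X_{\mathcal K}X_{\mathcal K}^*-nI$, and let $U$ hold their eigenvectors.
3. If the smallest of these eigenvalues is at most $C_1\Gamma_1$, return the span of the first $d$ eigenvectors.
4. Otherwise put $s_i=\|D^{-1/2}U^*X_i\|^2$. Delete one $i\in\mathcal K$, drawn with probability proportional to $s_i\mathbf 1\{s_i\ge 1/(4k)\}$, and go to step 2.

**Theorem 1.** *For every $(L,\Delta)\in\mathcal P$, with probability at least $0.98$ the output of Algorithm 1 satisfies $\mathrm{err}^2\lesssim\Gamma_1/\lambda^2$.*

The term $\sqrt{mn}$ can be reduced by integrating observations coherently, which leaves only $O(k)$ columns. For this we need independent copies of the data [18]. Draw independent matrices $G_1,\dots,G_J$ distributed as $Z$, with average $\bar G$, and set
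$$X^{(j)}=X/\sqrt J+G_j-\bar G. \tag{4}$$
These are independent observations from (1), with $L$ and $\Delta$ divided by $\sqrt J$.

**Algorithm 2** (Integrate and discard). Let $\kappa_1=1+10^5(d+1)$, and form three copies.

1. Apply Algorithm 1 to $X^{(1)}$ to obtain $V_0$.
2. Assign the indices independently and uniformly to $B=8\kappa_1dk$ blocks $I_1,\dots,I_B$.
3. Let the columns of $O_j$ be an orthonormal basis of $\mathrm{col}\big((P_{V_0}X^{(2)}_{I_j})^*\big)$.
4. Concatenate the matrices $X^{(3)}_{I_j}O_j$, and pad with pure noise to $dB$ columns. Apply Algorithm 1 to the result, with $(dB,dk)$ in place of $(n,k)$.

**Theorem 2.** *There is $C=C(d)$ such that, if $\lambda^2\ge C\Gamma_1$, then for every $(L,\Delta)\in\mathcal P$ the output of Algorithm 2 satisfies*
$$\mathrm{err}^2\lesssim\frac{(m+k)(\lambda^2+n)}{\lambda^4}$$
*with probability at least $0.9$.*

Both algorithms run in polynomial time, and neither uses $\lambda$.

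## III. Statistical Performance

We now identify the best accuracy available to any estimator, randomized or not.

**Theorem 3.** *There are positive constants $c$ and $C$, depending only on $d$ and $\kappa$, such that the following hold for all $m>d$, $1\le k\le n/(16d\kappa)$ and $\lambda>0$.*

*(a) Some $d$-dimensional estimator $\hat V$ satisfies*
$$\inf_{\mathcal P}\ \mathbb P\big(\mathrm{err}(\hat V)^2\le C\min\{1,\Gamma/\lambda^2\}\big)\ge 0.9.$$

*(b) Every $d$-dimensional estimator $\hat V$ satisfies*
$$\sup_{\mathcal P}\ \mathbb P\big(\mathrm{err}(\hat V)^2\ge c\min\{1,\Gamma/\lambda^2\}\big)\ge 1/3.$$

The three groups of terms in (3) have different causes. The first is the interference-free rate of [6]. The second comes from interference that is strong enough to tilt the subspace, but too weak for its direction to be found among $m$ channels. The third remains even when that direction is known, and measures how finely the noise can be deconvolved.

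The formula simplifies when the signal energy per observation is at least the noise energy in one channel.

**Corollary 1.** *If $\lambda^2\ge n$, then*
$$\Gamma\asymp m+\sqrt{mk}+\frac{k}{\log(ek)}.$$

In this range, $O(m)$ observations can be contaminated without changing the order of the error. Theorem 3 also settles when estimation is possible at all.

**Corollary 2.** *Fix $d$ and $\kappa$. Along any sequence of values $(m,n,k,\lambda)$, there are estimators whose error tends to zero in probability, uniformly over $\mathcal P$, if and only if*
$$\frac1{\lambda^2}\Big(m+\sqrt{mn}+\frac{k}{\log(e+k^2/n)}\Big)\to0.$$

For a fixed array and a fixed contaminated fraction, the condition is that the signal energy per observation be much larger than $1/\log n$.

*Remark.* The squared error bounds of Section II, truncated at one, are within a factor $\log^2(en)$ of optimal unless both $m<k<\sqrt{mn}$ and $\lambda^2<n$. The estimator in Theorem 3(a) covers all cases with no logarithmic loss. It uses $\lambda$ and searches over subspaces, and we do not claim that it runs in polynomial time.

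## IV. Conclusion

We have found the minimax error of signal subspace estimation for a deterministic signal with time-sparse interference. A contaminated observation costs no more than one additional channel, up to constants. Three questions remain open: whether the exact rate is attainable in polynomial time, how it depends on a growing number of sources, and how it changes as $\kappa$ decreases to the identifiability limit of two.

## Supplementary Material

### A. Preliminaries

Write $N=\kappa k$, $t=\lambda/\sqrt N$ and $M=L+\Delta$. Let $\mathcal C=\{i:\Delta_i=0\}$ be the set of clean columns.

In Sections A–D, the constants $c$ and $C$ depend only on $d$. The abbreviation w.h.p. means with probability at least $0.998$. By Markov's inequality, a bound on the mean of a nonnegative variable holds w.h.p. for the variable itself, with a larger constant. No proof intersects more than 50 such events.

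We use two standard chaining bounds [20], [21].

**(F1)** Let $Y_i(\theta)$ be independent centered processes on the unit ball of $\mathbb R^p$, with $Y_i(0)=0$. If $Y_i(\theta)-Y_i(\theta')$ has sub-Gaussian norm at most $a_i\|\theta-\theta'\|$, then $\mathbb E\sup_\theta|\sum_iY_i(\theta)|\lesssim\sqrt p\,\|a\|_2$. With sub-exponential norms, the bound is $\sqrt p\,\|a\|_2+p\|a\|_\infty$.

**(F2)** Let $Y_i\in\mathbb C^K$ be independent, and let $g:\mathbb R\to\mathbb R$ have supremum norm and total variation $O(1)$. Then
$$\mathbb E\sup_u\Big|\sum_ia_i\big(g(\Re u^*Y_i)-\mathbb Eg(\Re u^*Y_i)\big)\Big|\lesssim\sqrt K\,\|a\|_2 .$$
This is the VC bound for half-spaces, since $g$ is a constant plus a signed mixture of indicators of half-lines.

Define
$$f(z)=\frac{|z|^2}{1+|z|^2},\qquad F(u)=\sum_if(u^*L_i).$$
For $\zeta\in\mathbb C^d$ and $Q\in\mathbb C^{m\times d}$, define
$$h(\zeta)=\frac{\zeta\zeta^*}{1+\|\zeta\|^2},\qquad \Phi(Q)=\sum_ih(Q^*L_i).$$
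Note that $f(z)\ge\frac12\min\{|z|^2,1\}$ and $\operatorname{tr}h(\zeta)=f(\|\zeta\|)\le\sum_jf(\zeta_j)$.

**Lemma 1.** *(a) If $F(u)<N/2$, then $\|P_Vu\|<1/t$.*

*(b) There is $Q_0$ with $\|Q_0\|\le1/t$ and $\Phi(Q_0)=\frac N{4d}I$.*

*Proof.* (a) Suppose $\|P_Vu\|\ge1/t$, and let $T=\{i:|u^*L_i|\ge1\}$. If $|T|>N$, then $F(u)>N/2$. Otherwise (2) gives $F(u)\ge\lambda^2/(2t^2)=N/2$.

(b) Over matrices with column space $V$, minimize
$$\sum_i\log(1+\|Q^*L_i\|^2)-\frac N{4d}\log\det Q^*Q.$$
By (2), each unit $a\in V$ has $|a^*L_i|^2\ge\lambda^2/n$ for at least $N$ indices. The first sum is therefore at least $N\log(1+\|Q\|^2\lambda^2/n)$. So the objective diverges as $\|Q\|\to\infty$ or $\sigma_d(Q)\to0$, and a minimizer $Q_0$ exists.

Differentiating along $Q_0(I+sH)$ for Hermitian $H$ gives $\Phi(Q_0)=\frac N{4d}I$. For unit $b$ we have $F(Q_0b)\le\operatorname{tr}\Phi(Q_0)=N/4$, so (a) gives the norm bound. ∎

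### B. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Gaussian norm bounds and a union bound show that, w.h.p., all sets $T$ satisfy
$$\|Z_T\|^2\lesssim m+|T|\log(en/|T|)\lesssim\Gamma_1(1+|T|/k).$$
Also, w.h.p., $\|ZZ^*-nI\|\lesssim\Gamma_1$.

For $G$ with $|G^c|\le\kappa_1k$, let $\Pi_G$ project onto $\mathrm{col}(L_G^*)$, which has dimension $d$. Another union bound gives $\|Z_G\Pi_G\|^2\lesssim\Gamma_1$ for all such $G$, w.h.p. For unit $u$,
$$2|u^*L_GZ_G^*u|\le\tfrac12\|L_G^*u\|^2+2\|Z_G\Pi_G\|^2.$$
Hence, for some $C'=C'(d)$, we have $\|Z\|^2\le n+C'\Gamma_1$ and
$$(L+Z)_G(L+Z)_G^*-nI\succeq\tfrac12L_GL_G^*-C'\Gamma_1I. \tag{5}$$

Consider step 4 at a time when at most $(\kappa_1-1)k$ columns have been deleted. Then (5) applies to $G=\mathcal K\cap\mathcal C$.

Choose a unit vector $u=Ua$ orthogonal to $V$, and put $\delta=a^*Da\ge C_1\Gamma_1$. The clean columns contribute at most $n+C'\Gamma_1$ to $\|X_{\mathcal K}^*u\|^2=n+\delta$. The contaminated ones therefore contribute at least $\delta/2$. Since $|u^*X_i|^2\le\delta s_i$, their scores sum to at least $1/2$. Those eligible for deletion have total score at least $1/4$.

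Now let $T$ be the set of eligible clean columns. By (5), $U^*L_GL_G^*U\preceq4D$. For large $C_1$,
$$\sum_Ts_i\le8(d+1)+\frac{2(d+1)\|Z_T\|^2}{C_1\Gamma_1}\le8(d+1)+\frac18+\frac{|T|}{8k}.$$
The last term is at most $\frac12\sum_Ts_i$. Thus $\sum_Ts_i\le16(d+1)+1/4$.

Each deletion therefore hits a contaminated column with probability at least $1/(66(d+1))$. The number of deletions, capped at $(\kappa_1-1)k$, has mean at most $66(d+1)k$. So w.h.p. the algorithm stops before reaching the cap.

At that point, (5) and the stopping rule give $\|L_G^*u\|^2\lesssim\Gamma_1$ for every unit $u$ orthogonal to the output. Condition (2) completes the proof. ∎

This argument needs (2) only for $|T|\le\kappa_1k$, and it does not use the restriction on $k/n$.

*Proof of Theorem 2.* We absorb the factor $\sqrt3$ from (4) into $\lambda$. By Theorem 1 we may assume $\mathrm{err}(V_0)\le1/2$.

For a fixed block, $\sum_{i\in I_j}h(Q_0^*L_i)$ has mean $\frac N{4dB}I$ and total variance at most $N/(4B)$. If $\kappa_0$ is large, it dominates $\frac N{8dB}I$ w.h.p. Since $h(\zeta)\preceq\zeta\zeta^*$ and $\|Q_0\|\le1/t$,
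$$\sigma_d(L_{I_j})^2\ge s:=\lambda^2/(8dB).$$
The hypothesis on $\lambda$ makes $s$ at least a large constant.

Suppose the block has no interference. Use an orthonormal basis of $V_0$, and one adapted to $\mathrm{col}(L_{I_j}^*)$ and its complement. In these bases, $P_{V_0}X^{(2)}_{I_j}=[R+Z_1,\ Z_2]$, where $R$ is $d\times d$ and $\sigma_d(R)\ge\sqrt s/2$. W.h.p., $\|Z_1\|\lesssim1$ and $\|Z_2\|^2\lesssim n/B$.

This matrix has the same row space as $[I,\ (R+Z_1)^{-1}Z_2]$. Its principal angles with the row space of $L_{I_j}$ thus have squared tangents $\lesssim n/(Bs)$, and
$$\sigma_d(L_{I_j}O_j)^2\gtrsim\frac{s^2}{s+n/B}.$$

By Markov's inequality, the three w.h.p. events just used hold in at least $B/2$ blocks with probability at least $0.98$. At most $k$ blocks contain interference, and deleting $\kappa_1dk$ new columns affects at most $B/8$ blocks. At least $B/4$ good blocks remain.

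Conditionally on the $O_j$, the new data follow (1) with at most $dk$ contaminated columns. Their squared strength is at least $c\lambda^4/(\lambda^2+n)$, and their value of $\Gamma_1$ is $\lesssim m+k$. Theorem 1 gives the result. ∎

### C. Building Blocks for Theorem 3(a)

Dividing $\lambda$ by a constant changes $\Gamma/\lambda^2$ by a bounded factor. By (4) we may therefore use any fixed number of independent copies of $X$. Each step below uses fresh copies and conditions on the earlier steps. A step with no feasible solution returns an arbitrary value.

Let
$$\chi(x)=1-\Big(\frac{\sin(x/2)}{x/2}\Big)^2,\qquad\varphi(x)=\frac1\pi\int_0^x(1-\chi(y))\,dy.$$
Both are entire of exponential type one, are bounded by one on $\mathbb R$, and have integrable derivatives. By Bernstein's inequality [22], all their derivatives are bounded by one and have uniformly bounded total variation.

For $g\in\{\chi,\varphi\}$, set
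$$g^\sharp(x,v)=\sum_{j\ge0}\frac{(-v/4)^j}{j!}g^{(2j)}(x).$$
This function and its partial derivatives are bounded by $e^{v/4}$. Taylor expansion shows that $\mathbb Eg^\sharp(x+y,v)=g(x)$ when $y$ is centered Gaussian with variance $v/2$. Hence, for fixed $\omega_i\in\mathbb C$, the statistic
$$T_g(u)=\sum_{i\in I}g^\sharp\big(\Re(\omega_iu^*X_i),\,|\omega_i|^2\|u\|^2\big)$$
has mean $\sum_Ig(\Re(\omega_iu^*M_i))$.

Apply (F2) to each term of the series, and use $(x/4)^j/j!\le2^{-j}e^{x/2}$. For any subspace $W$ of dimension $K$, this gives
$$\mathbb E\sup_{u\in W,\ \|u\|\le\Omega}|T_g(u)-\mathbb ET_g(u)|\lesssim\Big(K\sum_Ie^{\Omega^2|\omega_i|^2}\Big)^{1/2}. \tag{6}$$

**Lemma 2** (Sparsity test). *Let $W$ be known, with dimension $K$, and suppose $Kne^{\Omega^2}\le ck^2$. One can find $U\subseteq W$ with $\dim U\le d$ such that, w.h.p., $F(u)\lesssim k$ for all $u\in W\cap U^\perp$ with $\|u\|\le\Omega$. Consequently $\|(P_W-P_U)P_V\|\le1/(t\Omega)$.*

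*Proof.* Use all columns, with $\omega_i=1$. The deviation in (6) is at most $k$ w.h.p. Choose $U$ so that $T_\chi(u)\le2k$ for all the stated $u$. The choice $U=P_WV$ is feasible, because then $u\perp V$.

For any feasible $U$, both $\sum\chi(\Re u^*M_i)$ and $\sum\chi(\Im u^*M_i)$ are at most $3k$. Since $f(z)\lesssim\chi(\Re z)+\chi(\Im z)$, we get $F(u)\lesssim k$. Lemma 1(a) gives the last claim. ∎

**Lemma 3** (Dimension reduction). *Let a subspace $U$, weights $a_i\in[0,1]$ and a number $H\ge m$ be given, and put $\eta_i=P_U^\perp M_i$. One can find a set $\mathcal K$, not depending on the weights, and a subspace $W_0$ with $\dim W_0\le H^{0.7}$, such that*
$$\mathbb P(i\notin\mathcal K)\lesssim(1+\|\eta_i\|^2)H^{-0.1}.$$
*Moreover, w.h.p., every unit $u\perp U+W_0$ satisfies*
$$\sum_{\mathcal K}a_i|u^*M_i|^2\lesssim H^{-0.1}\sum_if(\|\eta_i\|)+\sqrt m\,\|a\|_2+m.$$

*Proof.* Work in $U^\perp$, and let $Y_i$ and $Y_i'$ be the projected columns of two copies. Put $b=H^{0.6}$ and
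$$\mathcal K=\{i:\|Y_i\|^2-\dim U^\perp\le b\}.$$
The thresholded variable has mean $\|\eta_i\|^2$ and variance at most $m+2\|\eta_i\|^2$. Markov's inequality for its absolute value gives the first claim.

When $\|\eta_i\|^2\ge2b$, Chebyshev's inequality gives $\|\eta_i\|^2\,\mathbb P(i\in\mathcal K)\lesssim m/b+1\lesssim b$. So the matrix $\Sigma=\sum_{\mathcal K}a_i\eta_i\eta_i^*$ satisfies $\mathbb E\operatorname{tr}\Sigma\lesssim b\sum_if(\|\eta_i\|)$.

Let $\hat\Sigma=\sum_{\mathcal K}a_i(Y_i'Y_i'^*-I)$. By (F1), its pure noise part has norm $\lesssim\sqrt m\|a\|_2+m$ w.h.p. Bound the cross term as in (5), now with a projection of rank at most $m$. This gives
$$\tfrac12\Sigma-\tau I\preceq\hat\Sigma\preceq2\Sigma+\tau I,\qquad\tau\lesssim\sqrt m\,\|a\|_2+m.$$
Take $W_0$ to be the span of the leading $\lfloor H^{0.7}\rfloor$ eigenvectors of $\hat\Sigma$, or of all of them if there are fewer. The remaining eigenvalues are at most $2H^{-0.7}\operatorname{tr}\Sigma+\tau$, and the second claim follows. ∎

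The next lemma converts an arbitrary signal into a well-conditioned one.

**Lemma 4** (Normalization). *Suppose that $t\ge t_0$ and $\lambda^2\ge C_*(m+\sqrt{mn})$, where $t_0$ and $C_*$ are large in terms of $d$ and $\kappa$. One can find $Q\in\mathbb C^{m\times d}$ with $\|Q\|\le1/t$, and $w_i\in(0,1]$, such that w.h.p. the vectors $\zeta_i=w_iQ^*M_i$ satisfy*
$$\sum_{\mathcal C}\zeta_i\zeta_i^*\succeq\frac N{32d}I,\qquad\sum_{i=1}^n\|\zeta_i\|^2e^{s\|\zeta_i\|^2}\lesssim Ne^{2s}\quad(0\le s\le t^2/4). \tag{7}$$

*Proof.* With $z\sim CN(0,I_m)$, define
$$\hat\Phi(Q)=\sum_ih(Q^*X_i)-n\,\mathbb Eh(Q^*z),\qquad\mathcal Q=\{Q:\|Q\|\le1/t,\ \operatorname{tr}\Phi(Q)\le N\}.$$
We first show that, w.h.p.,
$$\sup_{Q\in\mathcal Q}\|\hat\Phi(Q)-\Phi(Q)\|\le3k. \tag{8}$$

From the compact set $\{a\in V:\|a\|\le1/t,\ F(a)\le N\}$, choose $a_1,\dots,a_d$ spanning the largest volume. By Cramer's rule, every member of the set is a combination of them with coefficients of modulus at most one. Put $\xi_i=(a_j^*L_i)_{j\le d}$.

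The columns of $P_VQ$ belong to this set whenever $Q\in\mathcal Q$. So $Q^*L_i=\Theta\xi_i$ for all $i$, where $\Theta=\Theta(Q)$ has entries bounded by one. Also $\sum f(\|\xi_i\|)\le dN$. We split the error in (8) into three groups of columns.

*Contaminated columns.* These contribute at most $2k$.

*Clean columns with $\|\xi_i\|>1$.* These form a deterministic set of size at most $2dN$. Since $h$ is Lipschitz, Cauchy–Schwarz and the Gaussian norm bound give a contribution $\lesssim\sqrt N(\sqrt m+\sqrt N)/t$.

*Other clean columns.* These have $\sum\|\xi_i\|^2\le2dN$. With $p=\Theta\xi_i$ and $e=Q^*Z_i$, write
$$h(p+e)=h(p)+Dh(p)e+\varrho(p,e).$$
The function $h$ is even and has bounded derivatives of each order. Apply (F1) entrywise, treating $\Theta$ and $tQ$ as free parameters in a bounded set of dimension $O(m)$.

- The linear term has sub-Gaussian increments with constant $\lesssim\|\xi_i\|/t$. It contributes $\lesssim\sqrt{mN}/t$.
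- The remainder satisfies $\|D_p\varrho\|\lesssim\|e\|^2$ and $\|D_e\varrho\|\lesssim\|e\|$. After centering, it has sub-exponential increments with constant $\lesssim t^{-2}$. It contributes $\lesssim(\sqrt{mn}+m)/t^2$.
- The function $p\mapsto\mathbb E\varrho(p,e)$ is even, has Hessian $O(t^{-2})$, and equals $\mathbb Eh(e)$ at zero. The total bias is therefore $\lesssim N/t^2$.

The whole error is at most
$$2k+CN\Big(\frac1t+\frac{\sqrt m}\lambda+\frac{m+\sqrt{mn}}{\lambda^2}\Big),$$
which proves (8).

Now choose $Q$ such that
$$\|Q\|\le1/t,\qquad\sup_{0\le s\le1}\operatorname{tr}\hat\Phi(sQ)\le\frac N2,\qquad\hat\Phi(Q)\succeq\Big(\frac N{4d}-3k\Big)I.$$
By (8), $Q_0$ is feasible. Every feasible $Q$ lies in $\mathcal Q$. Otherwise $\operatorname{tr}\Phi(sQ)=N$ for some $s<1$, and (8) contradicts the second constraint. Thus $\sum_{\mathcal C}h(Q^*L_i)\succeq(N/(4d)-7k)I$.

From a second copy, set $w_i=(1+\|Q^*X_i\|^2)^{-1/2}$. Write $p_i=Q^*M_i$ and $e_i=Q^*Z_i$. The inequality $1+\|x+y\|^2\le2(1+\|x\|^2)(1+\|y\|^2)$ gives
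$$\frac{h(p_i)}{2(1+\|e_i\|^2)}\preceq\zeta_i\zeta_i^*\preceq2(1+\|e_i\|^2)h(p_i).$$
We have $\sum\operatorname{tr}h(p_i)\le2N$. The part of this sum with $\|e_i\|>1$ has mean at most $2dN/t^2$, so it is at most $k$ w.h.p. This proves the first bound in (7).

Finally, $\|e_i\|\le\|\gamma_i\|/t$ for some $\gamma_i\sim CN(0,I_d)$. For $s\le t^2/4$, the second sum in (7) is at most
$$2e^{2s}\sum_if(\|p_i\|)(1+\|\gamma_i\|^2)e^{\|\gamma_i\|^2/2}.$$
The last sum has mean $\lesssim N$. ∎

A *normalized copy* is obtained by multiplying column $i$ of a fresh copy by $w_i$ and adding independent $CN(0,(1-w_i^2)I)$ noise. It has unit noise and means $\tilde M_i=w_iM_i$.

By (7), $Q^*$ is invertible on $V$. Let $A:\mathbb C^d\to V$ be its inverse. Then
$$\tilde M_i=A\zeta_i\quad(i\in\mathcal C),\qquad\|P_Vu\|\le\|A^*u\|/t. \tag{9}$$

Applying $Q^*$ to a normalized copy gives *instruments* $\psi_i=\zeta_i+e_i$. By (7), w.h.p.,
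$$\sum\|\psi_i\|^2\lesssim N+\frac n{t^2},\qquad\sum\|\psi_i\|^4\lesssim N+\frac n{t^4},\qquad\sum_{i\notin\mathcal C}\|\psi_i\|^2+\sum_i\|\zeta_i\|^2\|\psi_i\|^2\lesssim N. \tag{10}$$
For any set $I$ independent of the $e_i$, we also have $\|\sum_I\zeta_ie_i^*\|\lesssim\sqrt N/t$ w.h.p.

**Lemma 5** (Correlation test). *Assume (7) and $t\ge t_0$. Let $W$ be known, with dimension $K$, and suppose that*
$$\Omega\le t/4,\qquad K\Omega^2\big(Ne^{4\Omega^2}+n/t^2\big)\le cN^2. \tag{11}$$
*One can find $U\subseteq W$ with $\dim U\le d$ such that $\|(P_W-P_U)A\|\le1/\Omega$ w.h.p.*

*Proof.* Let $b$ range over the $4d$ coordinate vectors of $\mathbb C^d$ multiplied by $\pm1$ or $\pm\mathrm i$. Form $T_\varphi(u)$ from a further normalized copy, with $\omega_i=\psi_i^*b$. Condition on the instruments and put $\beta=A^*u$.

*Mean of the clean part.* It equals $\sum_{\mathcal C}\varphi(x_i)$, where $x_i=\Re(\beta^*\zeta_i\psi_i^*b)$. It vanishes at $\beta=0$.

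The matrix $\sum_{\mathcal C}\zeta_i\psi_i^*$ has least singular value at least $cN$, and $\varphi(x)\ge x/\pi-x^2$. By (10), for some $b$ the mean is at least $(c\|\beta\|-C\|\beta\|^2)N$. Fix $\beta_0\in(0,1]$ and $c_0>0$, depending only on $d$, so that this is at least $8c_0N$ when $\|\beta\|=\beta_0$. We take $\kappa_0\ge1/c_0$.

*Fluctuation of the clean part.* For a fixed set $I$, w.h.p.,
$$\sum_I\|\psi_i\|^2\big(1+\|\psi_i\|^2\|\zeta_i\|^2\big)e^{\Omega^2\|\psi_i\|^2}\lesssim Ne^{4\Omega^2}+|I|/t^2. \tag{12}$$
Indeed, since $\Omega\le t/4$, the $i$th term has mean $\lesssim(\|\zeta_i\|^2+t^{-2})e^{s\|\zeta_i\|^2}$ with $s=2\Omega^2+1\le t^2/4$. Now use $e^{sx}\le1+sxe^{sx}$ and (7).

The centered clean summand is $\varphi^\sharp(x_i+y_i,v_i)-\varphi^\sharp(x_i,0)$, where $y_i=\Re(\omega_iu^*Z_i)$ and $v_i=|\omega_i|^2\|u\|^2$. Its derivatives in $y_i$ and $v_i$ are bounded by $e^{v_i/4}$. Its derivative in $x_i$ is bounded by $(|y_i|+v_i)e^{v_i/4}$.

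Treat $\beta$ and $u/\Omega$ as free parameters in their unit balls. The increments are then sub-Gaussian with constant
$$C\,\Omega|\omega_i|\,(1+|\omega_i|\|\zeta_i\|)\,e^{\Omega^2|\omega_i|^2/2}.$$
By (F1), (11) and (12), the clean part is uniformly within $c_0N$ of its mean, w.h.p.

*Contaminated part.* By (12),
$$\sum_{i\notin\mathcal C}e^{\Omega^2|\omega_i|^2}\le k+C\Omega^2Ne^{4\Omega^2}.$$
If $\Omega$ is below a small constant, this bounds the contaminated part by $2c_0N$ directly. Otherwise its mean has modulus at most $k$, and (6) and (11) bound its deviation by $c_0N$.

Combining these bounds, for $u\in W$ with $\|u\|\le\Omega$,
$$\max_bT_\varphi(u)\le3c_0N\ \text{ if }A^*u=0,\qquad\max_bT_\varphi(u)\ge5c_0N\ \text{ if }\|A^*u\|=\beta_0.$$
Choose $U$ so that $\max_bT_\varphi(u)\le4c_0N$ for all such $u$ orthogonal to $U$. The choice $P_WV$ is feasible. For any feasible $U$, these $u$ have $\|A^*u\|<\beta_0$, since otherwise a multiple $su$ with $s\le1$ would violate the constraint. ∎

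### D. Proof of Theorem 3(a)

Given $d$ and $\kappa$, choose $t_0$ large, and then choose $C_*$ and $\ell_0$ large. We may assume $\lambda^2\ge C_*(m+\sqrt{mn})$, since otherwise $\Gamma/\lambda^2\gtrsim_\kappa1$. Call the signal *weak* if $t<t_0$ and *strong* otherwise.

**Step 1: a preliminary subspace $V_1$.** For a weak signal, $\sqrt{mn}\le\kappa t_0^2k/C_*$. So Lemma 2 applies with $W=\mathbb C^m$ and $\Omega=1$.

For a strong signal, apply Lemma 4 and then Lemma 5, with $W=\mathbb C^m$ and
$$\Omega^2=c\min\{1,\ N/m,\ N\lambda^2/(mn)\}.$$

In both cases $\lambda^2\mathrm{err}(V_1)^2\le N/\Omega^2\lesssim N+m+mn/\lambda^2$. This proves the theorem unless
$$\ell>\ell_0\quad\text{and}\quad m+mn/\lambda^2\le N, \tag{13}$$
which we now assume. Put $H=\max\{m,e^{\ell/2}\}$. Then $H$ is large, $H\le N$, and $H^{-0.1}\lesssim1/\ell$.

**Step 2: a subspace $W$ that nearly contains $V$.** We construct $W$ with
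$$\dim W\lesssim H^{0.7},\qquad\lambda^2\|P_W^\perp P_V\|^2\lesssim_\kappa\Gamma. \tag{14}$$

*Weak signal.* Apply Lemma 3 with $U=V_1$ and $a_i=1$, and set $W=V_1+W_0$. Summing the bound $F(u)\lesssim k$ over an orthonormal basis of $P_{V_1}^\perp V$ shows that $\sum f(\|\eta_i\|)\lesssim k$.

Let $\tau=kH^{-0.1}+\sqrt{mn}+m$, and take $u\perp W$ with $\|u\|^2=k/\tau\le H^{0.1}$. Then
$$F(u)\le k+\sum_{\mathcal K}|u^*M_i|^2+\#\{i:\|\eta_i\|>1\}+H^{0.1}\sum_{i\notin\mathcal K,\ \|\eta_i\|\le1}\|\eta_i\|^2.$$
By Lemma 3, w.h.p. each term is $\lesssim k$, uniformly in $u$. Lemma 1(a) now gives $\lambda^2\|P_W^\perp P_V\|^2\le\kappa\tau$. Since $\lambda^2\lesssim_\kappa k$, we have $\tau\lesssim_\kappa\Gamma$.

*Strong signal.* By (13), Step 1 gave $\|P_{V_1}^\perp A\|\lesssim1$. Draw new instruments, and apply Lemma 3 to normalized copies with $U=V_1$ and $a_i=f(\|\psi_i\|)$.

Clean columns have $\|\eta_i\|\lesssim\|\zeta_i\|$. Hence $\sum f(\|\eta_i\|)\lesssim N$, and $\sum_{\mathcal C\setminus\mathcal K}\|\zeta_i\|^2\lesssim NH^{-0.1}$ w.h.p. It follows from (7) that, w.h.p., the matrix $G=\sum_{\mathcal C\cap\mathcal K}\zeta_i\psi_i^*$ has least singular value at least $cN$.

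From one more normalized copy form $Y=\sum_{\mathcal K}X_i\psi_i^*$, and set $W=V_1+W_0+\mathrm{col}(Y)$. For unit $u\perp W$,
$$0=u^*Y=u^*AG+\sum_{\mathcal K\setminus\mathcal C}u^*\tilde M_i\psi_i^*+u^*\sum_{\mathcal K}Z_i\psi_i^*.$$
By (10), the last term has squared norm $\lesssim m(N+n/t^2)$ w.h.p. By Cauchy–Schwarz, (10) and Lemma 3, the squared norm of the middle term is at most
$$\sum_{i\notin\mathcal C}(1+\|\psi_i\|^2)\cdot\sum_{\mathcal K}a_i|u^*\tilde M_i|^2\lesssim N\Big(NH^{-0.1}+\sqrt{mN}+\frac{\sqrt{mn}}{t^2}+m\Big).$$
Using (9) and $\lambda^2\ge k$, we conclude that
$$\lambda^2\|P_Vu\|^2\le N\|A^*u\|^2\lesssim\frac N\ell+\sqrt{mN}+\frac{N\sqrt{mn}}{\lambda^2}+m+\frac{mn}{\lambda^2}\lesssim_\kappa\Gamma.$$

**Step 3: estimation within $W$.** Let $K=\dim W$ and $\Lambda=\log(e+k^2/n)$.

Suppose first that $\lambda^2/k<\Lambda$. Then $\ell<2\Lambda$, so $k^2/n$ is large. By (13), $m\le\kappa\Lambda k^2/n$, and therefore $H\le\kappa\Lambda(e+k^2/n)$. With $\Omega^2=\ell/20$ and $\ell_0$ large enough,
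$$Kne^{\Omega^2}\le CnH^{0.8}\le ck^2.$$
Lemma 2 yields $U$ with $\lambda^2\|(P_W-P_U)P_V\|^2\le20N/\ell$.

Suppose instead that $\lambda^2/k\ge\Lambda$. Then $\ell\le2\kappa t^2$, so the signal is strong provided $\ell_0\ge2\kappa t_0^2$. Take
$$\Omega^2=\min\Big\{\frac\ell{100\kappa},\ \frac{cN\lambda^2}{mn}\Big\}.$$
Then $\Omega\le t/4$ and $K\Omega^2Ne^{4\Omega^2}\lesssim H^{0.8}N\le H^{-0.2}N^2$. Also $K\Omega^2n/t^2\le cN^2$, because $K\le m$. So (11) holds, and Lemma 5 and (9) yield $U$ with
$$\lambda^2\|(P_W-P_U)P_V\|^2\le N/\Omega^2\lesssim_\kappa\Gamma.$$

In either case, $\mathrm{err}(U)\le\|P_W^\perp P_V\|+\|(P_W-P_U)P_V\|$. Combine this with (14), and enlarge $U$ to dimension $d$ if necessary. ∎

### E. Proof of Theorem 3(b)

In this section constants may depend on $d$ and $\kappa$. It suffices to treat each term of (3) separately.

**Reduction to one source.** Give each of $d-1$ sources its own channel and its own $N+1$ columns, with amplitude $\lambda$. This leaves $m-d+1$ channels and $n'\ge n/2\ge8N$ columns for the last source.

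We draw the means of $n_0\le n'$ of those columns independently as $\xi e_1+\eta w$, and set the others to zero. Here $w\perp e_1$ is a unit vector and $(\xi,\eta)$ is a real random pair. For a fixed $0<\alpha\le1$, the signal in such a column is $\xi(e_1+\alpha w)$. The column is clean when $\eta=\alpha\xi$.

The unit sphere of $\mathbb C^{m-d}$ contains $4^{m-d}$ points at pairwise distance at least $1/4$. As $w$ ranges over them, the signal subspaces are $c\alpha$ apart. Let $\mathrm{KL}$ be the divergence of the data law from the law obtained by setting every $\eta$ to zero. If $\mathrm{KL}\le(m-d)/10$, Fano's inequality forces an error of order $\alpha$ with probability at least $0.4$.

Each prior below gives $\mathcal P$ probability at least $0.98$, so this suffices. Whenever a prescribed $\alpha$ exceeds one, we use $\alpha=1$.

By convexity, $\mathrm{KL}\le n_0\mathbb E\eta^2$. For a second bound, let $y$ be the $e_1$ coordinate of an observation. Given $y$, the chi-squared divergence is $\mathbb E[e^{2\eta\eta'}\mid y]-1$, where $\eta'$ is a conditionally independent copy of $\eta$. So if $|\eta|\le1$,
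$$\mathrm{KL}\le Cn_0\,\mathbb E\big(\mathbb E[\eta\mid y]^2+\mathbb E[\eta^2\mid y]^2\big). \tag{15}$$

**The terms $m$ and $mn/\lambda^2$.** Take $n_0=n'$ and $\eta=\alpha\xi$. Let $\xi=\pm\rho$ with equal probabilities, where $\rho^2=2\lambda^2/n'$. Then (2) holds and $\mathrm{KL}\le2\alpha^2\lambda^2$. This gives the term $m$, which dominates $mn/\lambda^2$ unless $\lambda^2\le n/4$.

In that case $\rho\le1$, and $|\mathbb E[\xi\mid y]|=\rho|\tanh(2\rho\Re y)|\le2\rho^2|y|$. So (15) gives $\mathrm{KL}\le C\alpha^2\lambda^4/n$, which yields the second term.

**A prior with interference.** For the remaining terms, fix $N_0\ge4N$ and put
$$p=\frac{N_0}{n_0},\qquad\rho^2=\frac{4\lambda^2}{N_0},\qquad\varepsilon=\frac k{100N_0}.$$
A column is *active* with probability $p$, in which case $\xi=\rho$. Otherwise $\xi=\eta=0$. An active column will be contaminated with probability at most $\varepsilon$.

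By the Markov and Chebyshev inequalities, with probability at least $0.98$ there are at most $k$ contaminated columns and at least $N_0/2$ active ones. The pair $(L,\Delta)$ then belongs to $\mathcal P$.

**The terms $\sqrt{mk}$ and $k\sqrt{mn}/(\lambda^2+k)$.** On an active column, let
$$\eta=\begin{cases}\alpha\rho&\text{with probability }1-\varepsilon,\\-\alpha\rho(1-\varepsilon)/\varepsilon&\text{with probability }\varepsilon.\end{cases}$$
Then $\mathbb E[\eta\mid y]=0$ and $\mathbb E[\eta^2\mid y]\le\mathbb P(\text{active}\mid y)\,\alpha^2\rho^2/\varepsilon$.

The mean of $\mathbb P(\text{active}\mid y)^2$ is one if $p=1$, and at most $2p^2e^{2\rho^2}$ if $p\le1/2$. Suppose that either $p=1$, or $p\le1/2$ and $\rho\le2$. Then (15) gives
$$\mathrm{KL}\le\frac{C\alpha^4\lambda^4}{\varepsilon^2n_0}.$$
We may thus take $\alpha^2\lambda^2=c\varepsilon\sqrt{mn_0}$. This choice gives $\eta^2\le400c\sqrt{mn_0}/k$, so the requirement $|\eta|\le1$ holds if $\sqrt{mn_0}\lesssim_\kappa k$ and $c$ is small.

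If $m\le k$, choose $n_0=N_0=4N$ to obtain $\sqrt{mk}$. If $m>k$, this term is dominated by $m$.

If $\sqrt{mn}\le k$ and $\lambda^2\le n/4$, choose $n_0=n'$ and $N_0=\max\{4N,\lambda^2\}$ to obtain $k\sqrt{mn}/(\lambda^2+k)$. If $k<\sqrt{mn}$, this term is at most $mn/\lambda^2$. If $\lambda^2>n/4$, it is at most $4\sqrt{mk}$.

**The term $k/\ell$.** Take $N_0=4N$ and fix $w$. We compare the two signal directions $e_1\pm\alpha w$. For an integer $J\ge1$, put
$$r^2=\frac J{4e},\qquad\eta_0=\min\Big\{\rho,\frac{\varepsilon r}{3J}\Big\},\qquad\alpha=\frac{\eta_0}\rho.$$
Then $\alpha^2\asymp_\kappa\min\{1,k/(J\lambda^2)\}$.

A polynomial $q$ of degree at most $J$ satisfies Bernstein's inequality $|q'(x)|\le J\max_{[-r,r]}|q|/\sqrt{r^2-x^2}$. Hence $|q(\eta_0)-q(-\eta_0)|\le\varepsilon\max_{[-r,r]}|q|$.

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\mu_+-\mu_-$ on $[-r,r]$. Its two parts have equal mass $s\le\varepsilon/2$. The probability measures
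$$\nu_+=\frac{\delta_{\eta_0}+\mu_-}{1+s},\qquad\nu_-=\frac{\delta_{-\eta_0}+\mu_+}{1+s}$$
therefore agree in their first $J$ moments. Under hypothesis $\pm$, draw $\eta$ from $\nu_\pm$ on active columns. Such a column is contaminated with probability at most $\varepsilon$.

Let $\phi$ be the $CN(0,1)$ density. Then
$$\int\frac{((\nu_+-\nu_-)*\phi)^2}\phi=\sum_{j>J}\frac{2^j}{j!}\Big(\int\eta^j\,d(\nu_+-\nu_-)\Big)^2\le4\sum_{j>J}\Big(\frac{2er^2}j\Big)^j\le4\cdot2^{-J}.$$

With $n_0=N_0$, the two data laws are within $N_02^{-J/2}$ in total variation. This is at most $0.1$ for some $J\asymp_\kappa\log(ek)$.

With $n_0=n'$, each column density is at least half the pure noise density. The chi-squared divergences between the two column laws therefore sum to at most
$$8\,\frac{N_0^2}{n'}\,e^{2\lambda^2/N}\,2^{-J}.$$
The total variation is then at most $0.1$ for some $J\asymp_\kappa\lambda^2/k+\log(e+k^2/n)$.

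Use the construction with the smaller $J$, so that $J\asymp_\kappa\ell$. Le Cam's two-point bound forces an error of order $\alpha$ with probability at least $0.45-0.02$. ∎

### F. Proofs of the Corollaries

*Proof of Corollary 1.* If $\lambda^2\ge n$, then $mn/\lambda^2\le m$ and $k\sqrt n/(\lambda^2+k)\le\sqrt k$. Also
$$\lambda^2/k+\log(e+k^2/n)\ge1+\log(n/k)+\log(k^2/n)=\log(ek),$$
so $\ell=\log(ek)$. ∎

*Proof of Corollary 2.* Apply Theorem 3(a) to $J$ copies from (4), and select the output whose median distance to the others is smallest. The failure probability falls exponentially in $J$, while the error bound grows by a factor depending only on $J$. With Theorem 3(b), this shows that consistency is equivalent to $\Gamma/\lambda^2\to0$.

The first group of terms in (3) is $o(\lambda^2)$ exactly when $m+\sqrt{mn}=o(\lambda^2)$. The second group is at most $2\sqrt{mn}$.

For the third, put $x=\lambda^2/k$ and $\Lambda=\log(e+k^2/n)\ge1$. Since $\Lambda\lesssim\ell\le x+\Lambda$, we have $x\ell\to\infty$ exactly when $x\Lambda\to\infty$. ∎
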